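# ℓ⁰-Regularized Least Squares on a Highly Overcomplete Gaussian Dictionary: Beating Greedy Selection Takes (1 − o(1))d Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for ℓ⁰ regularization are known to converge to critical points. We determine how low an objective value such methods can reach on a random instance. Let $F(x)=\|y-Dx\|^2+\lambda\|x\|_0$, where $D$ is a $d\times n$ Gaussian matrix and $y$ is a unit vector independent of $D$. Assume that $n/d\to\infty$, that $\log(n/d)=d^{o(1)}$, and that $\lambda=d^{-1}(d/n)^{2\beta}$ for a fixed $\beta>0$.

In units of $\lambda d$, the minimum of $F$ tends to $\beta/(1+\beta)$, and a greedy method approaches the larger value $1-e^{-\beta}$ with $O(\log^5(n/d))$ gradient queries. We prove that, for every fixed $\delta>0$, an algorithm with $(1-\delta)d$ gradient queries gets below $1-e^{-\beta}-\delta$ only with exponentially small probability. The algorithm may be adaptive, randomized and computationally unbounded. The number of queries is sharp, because $d+1$ queries determine $F$.

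We also find the exact limiting value attainable with $\sigma d$ products with $D$ and $\tau d$ products with $D^\top$, for all fixed $\sigma>0$ and $0<\tau<1$ with $\sigma+\tau\ne1$.

## 1 INTRODUCTION

We consider the sparse approximation problem

$$\min_{x\in\mathbb R^n}F(x)=g(x)+\lambda\|x\|_0,\qquad g(x)=\|y-Dx\|^2,\tag{1}$$

with a dictionary $D\in\mathbb R^{d\times n}$. Yang and Yu (2019) show that proximal gradient descent (PGD) with a sufficiently small step never enlarges the support of its iterate. They use this *support shrinkage* to design accelerated variants that approach their limit points at Nesterov's rate once the support has settled. They also show that the usual step size is small enough when $D$ is a sufficiently overcomplete Gaussian matrix.

Such rates compare a method with its own limit. They leave open how good the limit is, and whether another first-order method could find a better one. We answer the second question, and thereby bound the first, for highly overcomplete Gaussian dictionaries.

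**Standing assumptions.** The entries of $D$ are i.i.d. $\mathcal N(0,1/d)$. The unit vector $y$ is fixed and known to the algorithm. As $d\to\infty$,

$$\ell:=\log(n/d)\to\infty,\qquad \ell=d^{o(1)},\qquad \varepsilon:=e^{-\beta\ell},\qquad \lambda=\varepsilon^2/d,\tag{2}$$

where $\beta>0$ is fixed. The variance of $D$ and the norm of $y$ are only normalizations. Any $d$ columns fit $y$ exactly at cost $\lambda d$, so we measure $F$ in units of $\lambda d$.

### 1.1 Main Results

A *gradient query* at $x$ returns $g(x)$ and $\nabla g(x)$. A *product* returns $Dv$ or $D^\top u$ for a chosen vector. One product of each kind answers a gradient query. Algorithms may be adaptive and randomized, work in exact arithmetic, and compute without restriction between queries.

Say that a query budget has *value* $\rho^*$ if the following holds for every $\delta>0$. Some algorithm within the budget achieves $F\le(\rho^*+\delta)\lambda d$ with probability tending to one, and every algorithm within the budget achieves $F\le(\rho^*-\delta)\lambda d$ with probability tending to zero. Define

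$$\psi(\tau)=\begin{cases}1-e^{-\beta},&0<\tau\le e^{-\beta},\\[2pt] 1-\dfrac{\tau}{1+\beta+\log\tau},&e^{-\beta}\le\tau\le1.\end{cases}\tag{3}$$

This function is continuous and nonincreasing, and $\psi(1)=\beta/(1+\beta)$. Under (2), Theorems 1–3 give the following values. The constants $\delta,\tau\in(0,1)$ and $\sigma>0$ are fixed.

| Budget | Value |
|---|---|
| between $\ell^6$ and $(1-\delta)d$ gradient queries | $1-e^{-\beta}$ |
| at least $d+1$ gradient queries | $\beta/(1+\beta)$, the global minimum |
| $\sigma d$ products with $D$ and $\tau d$ with $D^\top$, where $\sigma+\tau<1$ | $1-e^{-\beta}$ |
| $\sigma d$ products with $D$ and $\tau d$ with $D^\top$, where $\sigma+\tau>1$ | $\psi(\tau)$ |

Thus $0.99d$ gradient queries are, to leading order, worth no more than polylogarithmically many. The ratio of the first two values exceeds $1$ for every $\beta$, and exceeds $1.298$ at $\beta=1.8$.

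The gap is larger when the sparsity is prescribed. With $\rho d$ nonzero entries, the best residual norm is $(d/n)^{\rho/(1-\rho)+o(1)}$. The best exponent reachable with $(1-\delta)d$ gradient queries is $\log\frac1{1-\rho}$.

The lower bound $\psi(\tau)$ still holds when $d(n/d)^{o(1)}$ products with $D$ are allowed. It therefore also applies to support-shrinking methods that run for arbitrarily many iterations from a cheaply computed, moderately sparse starting point (Corollary 1).

These are bounds on queries, not on running time. An algorithm that reads all of $D$ is outside their scope, and our algorithms that beat the greedy value use exhaustive search.

### 1.2 Related Work

Convergence of hard thresholding and its accelerated variants is studied by Blumensath and Davies (2008), Lu (2014), Yang and Yu (2019), Wu et al. (2021), and Yang and Li (2023). Worst-case computational barriers for sparse regression are studied by Foster et al. (2015) and Lin et al. (2026).

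The closest work on our model is by Nakanishi-Ohno et al. (2016). They analyze exhaustive search by the replica method, find numerically that orthogonal matching pursuit falls short of it, and point to the room left for better algorithms. The exponent $\rho/(1-\rho)$ appears in the distortion lower bound of Akçakaya and Tarokh (2007). Our greedy method combines stagewise matching pursuit (Donoho et al., 2012) with the fresh blocks used in sparse regression codes (Venkataramanan et al., 2014). Our main contribution is the lower bound for linearly many queries and the tradeoff that it matches.

Sharp algorithmic thresholds for random problems are usually proved for a bounded number of iterations (Celentano et al., 2020) or for algorithms that depend stably on their input (Huang and Sellke, 2022; Huang et al., 2026). From the latter works we borrow the idea of a first-moment bound over several correlated instances, but we assume no stability. Lower bounds for unrestricted adaptive queries are known for eigenvalue problems and for linear regression (Simchowitz et al., 2018; Braverman et al., 2020). In particular, Braverman et al. handle any fixed fraction of $d$ queries for estimating the smallest eigenvalue of a Wishart matrix.

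Our Lemma 3 is a robust real analogue of the bound on low-weight codewords of Khanna et al. (2024). Its sampling step follows Clarkson (1995) and Cohen et al. (2015).

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean. The submatrix of $D$ with columns in $S$ is $D_S$, and $x_S$ is $x$ with the entries outside $S$ set to zero. The orthogonal projections onto a subspace $V$ and onto its complement are $P_V$ and $P_V^\perp$. "With high probability" (w.h.p.) means with probability tending to one. Implicit constants may depend on the fixed parameters, and all inequalities are asserted for large $d$.

We use two elementary bounds. First,

$$\sum_{i\le j}\binom ni\le e^{j\ell}(1+d/n)^n\le e^{j\ell+d}.\tag{4}$$

Second, let $G\sim\mathcal N(\mu,(b^2/d)I_p)$. Bounding its density by the maximum value, and then applying Markov's inequality, gives

$$\mathbb E\,e^{-d\|G\|^2/(2r^2)}\le(r/b)^p,\qquad \Pr[\|G\|\le r]\le e^{d/2}(r/b)^p.\tag{5}$$

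## 2 ALGORITHMS

### 2.1 Staged Matching Pursuit

Let $\mathrm{CG}(S)$ be the result of $\lceil c_1\ell^3\rceil$ conjugate gradient iterations, started at zero, for minimizing $g$ over vectors supported on $S$. The constant $c_1$ is fixed in Lemma 2. Each iteration takes one gradient query, because $2D^\top Dv=\nabla g(v)-\nabla g(0)$.

**Algorithm 1** Staged Matching Pursuit for Problem (1)

**Input:** A fraction $\rho\in(0,1)$.

1. Set $K=\lceil\ell^2\rceil$, $q=\lfloor\rho d/K\rfloor$, $S_0=\emptyset$ and $x^{(0)}=0$.
2. Reserve $Kq$ disjoint groups of $\lfloor n/(2d)\rfloor$ columns in the first half of $D$.
3. For $j=0,\dots,K-1$:
   - Query $\nabla g(x^{(j)})$.
   - In each of $q$ unused groups, select the index with the smallest partial derivative.
   - Add these indices to $S_j$ to form $S_{j+1}$, and set $x^{(j+1)}=\mathrm{CG}(S_{j+1})$.

**Output:** The set $S_K$ and the vector $\hat x=x^{(K)}$.

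### 2.2 Matching Pursuit with Exhaustive Completion

Once a set of columns has been selected, only the orthogonal complement of their span matters. The second algorithm runs greedily until it can afford to query that entire complement.

**Algorithm 2** Matching Pursuit with Exhaustive Completion for Problem (1)

**Input:** Fractions $\tau',\rho'\in(0,1)$.

1. Run Algorithm 1 with $\rho=1-\tau'$ to obtain a set $S$.
2. Query $De_i$ for all $i\in S$. Let the columns of $Q$ be an orthonormal basis of $(\operatorname{range}D_S)^\perp$.
3. Query $D^\top Q$, one column at a time.
4. Among sets $S'$ of at most $\rho'(d-|S|)$ columns in the second half of $D$, find one that minimizes $\operatorname{dist}(Q^\top y,\operatorname{range}Q^\top D_{S'})$.

**Output:** The vector $\hat x=\mathrm{CG}(S\cup S')$.

## 3 THE GLOBAL MINIMUM AND THE UPPER BOUNDS

**Lemma A.** (Standard Gaussian estimates; see Theorem II.13 in Davidson and Szarek (2001) and Vershynin (2018))

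(i) If $G\in\mathbb R^{d\times p}$, with $p\le d$, has i.i.d. $\mathcal N(0,1/d)$ entries, then $\mathbb E\,\sigma_{\min}(G)\ge1-\sqrt{p/d}$ and $\Pr[\sigma_{\max}(G)\ge2+t]\le e^{-dt^2/2}$.

(ii) A 1-Lipschitz function of i.i.d. $\mathcal N(0,1/d)$ variables exceeds its mean by $t$ with probability at most $e^{-dt^2/2}$.

(iii) (Sudakov's inequality for an ellipsoid) The image of the unit ball under a matrix $G$ can be covered by $\exp(O(\|G\|_F^2/r^2))$ balls of radius $r$.

**Lemma B.** (Minimum modulus theorem, Section 11.3 in Levin (1996)) For every $\xi\in(0,1)$ there is $H_\xi<\infty$ with the following property. If $\phi$ is entire, $\phi(0)=1$, and $\log|\phi(z)|\le M$ for $|z|\le2e$, then $\log|\phi(s)|\ge-H_\xi M$ for all $s\in[0,1]$ outside a set of length at most $\xi$.

**Lemma 1.** (Singular values of all sparse submatrices) Fix $\rho\in(0,1)$ and let $k=\lfloor\rho d\rfloor$. There is $c_0=c_0(\rho)$ such that the following holds with probability at least $1-3e^{-d\ell}$. For every $S$ with $|S|\le k$, the singular values of $D_S$ lie in $[e^{-c_0\ell},3\sqrt\ell]$, and at most $c_0\ell$ of them are below $1/c_0$.

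We call such a matrix $D$ *regular*.

**Proof of Lemma 1.** By interlacing it suffices to treat $|S|=k$. By (4) there are at most $e^{d\ell}$ such sets. So it suffices to bound each of three failure probabilities by $e^{-2d\ell}$ for a fixed $S$.

The upper bound follows from Lemma A(i).

Suppose the upper bound holds and $\sigma_{\min}(D_S)\le\xi$. Then some point $v$ of a fixed $\xi/(3\sqrt\ell)$-net of the unit sphere has $\|D_Sv\|\le2\xi$. By (5) this has probability at most $(9\sqrt\ell/\xi)^ke^{d/2}(2\xi)^d$. This is small enough for $\xi=e^{-3\ell/(1-\rho)}$.

Finally, let $r=\lceil16\ell/(1-\sqrt\rho)^2\rceil$. The Euclidean norm of the $r$ smallest singular values is the Frobenius distance to the matrices of rank at most $k-r$, so it is 1-Lipschitz. Its mean is at least $\sqrt r(1-\sqrt\rho)$. By Lemma A(ii), it exceeds half of this number except with probability $e^{-2d\ell}$. In that case the $r$-th smallest singular value exceeds $(1-\sqrt\rho)/2$. ∎

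**Theorem 1.** (The global minimum) Assume (2) and fix $\rho\in(0,1)$.

(i) If $\rho<\beta/(1+\beta)$, then w.h.p. no $x$ has $\|x\|_0\le\rho d$ and $\|y-Dx\|\le\varepsilon$.

(ii) If $\rho>\beta/(1+\beta)$, then w.h.p. some $x$ has $\|x\|_0\le\rho d$ and $\|y-Dx\|\le\varepsilon/\ell$.

Consequently $\min F/(\lambda d)\to\beta/(1+\beta)$ in probability.

**Proof of Theorem 1.** Throughout, $Z\sim\mathcal N(0,I_d/d)$.

(i) Fix $S$ with $|S|=k=\lfloor\rho d\rfloor$. By rotation invariance, $\operatorname{dist}(y,\operatorname{range}D_S)$ has the law of $\|PZ\|/\|Z\|$, where $P$ is a fixed projection of rank $d-k$. This ratio is independent of $\|Z\|$, and $\Pr[\|Z\|\le2]\ge1/2$. By (5), the ratio is at most $\varepsilon$ with probability at most $2e^{d/2}(2\varepsilon)^{d-k}$. Since $\rho<\beta(1-\rho)$, a union bound using (4) finishes the proof.

(ii) The hypothesis survives a small increase of $\beta$, so it suffices to reach residual $\ell\varepsilon$. Choose $\rho_0<\rho$ and $\eta\in(0,1)$ with $(1-\eta)\rho_0>\beta(1-\rho_0)$, and put $k=\lfloor\rho_0d\rfloor$. Split the columns of $D$ into halves $D'$ and $D''$.

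*Step 1: a density with almost no high frequencies.* Take $k$ disjoint blocks of $M\ge e^\ell/3$ columns of $D'$. Let $X$ have one nonzero entry in each block. Its positions are uniform, its values are uniform on $[1/\sqrt k,2/\sqrt k]$, and all these choices are independent.

Use Lebesgue measure on $\mathbb R^d$ multiplied by $(d/2\pi)^{d/2}$. For this measure, a ball of radius $r$ has volume at most $(\sqrt e\,r)^d$, and $\mathcal N(\mu,s^2I_d/d)$ has density at most $s^{-d}$. Let $f$ be the density of $D'X+\varepsilon Z$ given $D'$. Write $f=f_0+f_1$, where $f_0$ retains the frequencies of norm at most $d\sqrt\ell$.

Let $X'$ be an independent copy of $X$, and put $\Delta^2=\|X-X'\|^2+2\varepsilon^2$. At frequency $\xi$, the characteristic function of $f$ has expected squared modulus $\mathbb E\,e^{-\|\xi\|^2\Delta^2/(2d)}$. Plancherel's theorem gives

$$\mathbb E\|f_1\|_{L^2}^2=\mathbb E\big[\Delta^{-d}\,\mathbf 1\{\|Z\|>\sqrt\ell\,\Delta\}\big].\tag{6}$$

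The event $\|X-X'\|^2>\eta$ contributes at most $\eta^{-d/2}\Pr[\|Z\|>\sqrt{\eta\ell}]=e^{-\Omega(d\ell)}$.

Now suppose $\|X-X'\|\le\min\{r,\sqrt\eta\}$. A block in which the positions differ contributes at least $2/k$ to $\|X-X'\|^2$, so the positions agree in at least $(1-\eta)k$ blocks. Also, the two vectors of values are within distance $r$. Positions and values are independent, so this event has probability at most $2^kM^{-(1-\eta)k}(5r)^k$. Summing over $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ bounds the remaining part of (6) by

$$e^{O(d)}e^{-(1-\eta)k\ell}\varepsilon^{k-d}=e^{-\Omega(d\ell)}.$$

Hence $\|f_1\|_{L^2}\le e^{-\Omega(d\ell)}$ w.h.p.

*Step 2: a random point that is well approximated.* By Markov's inequality, w.h.p. at least half of the mass of $f$ lies in the ball of radius $3$. By Step 1 and the Cauchy–Schwarz inequality, the integral of $f_0$ over that ball is at least $1/4$. So some point $v^*=v^*(D')$ of the ball has $f_0(v^*)\ge6^{-d}$.

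Let $v=v^*+sZ$, where $s$ is uniform on $[1/2,1]$ and $D',s,Z$ are independent. By Fourier inversion, $z\mapsto f_0(v^*+zZ)$ is entire and has modulus at most $(e\ell)^{d/2}\exp(d\sqrt\ell\,|z|\,\|Z\|)$. Apply Lemma B to this function divided by $f_0(v^*)$. It follows that $|f_0(v)|\ge\exp(-d\ell^{3/4})$ w.h.p.

Given $D'$, the density of $v$ is at most $2^d$, so $|f_1(v)|\le e^{-\Omega(d\ell)}$ w.h.p. Since $f\ge0$, we get w.h.p.

$$\tfrac12e^{-d\ell^{3/4}}\le f(v)\le\varepsilon^{-d}\exp\Big(-\frac d{2\varepsilon^2}\min_{\|x'\|_0\le k}\|v-D'x'\|^2\Big).$$

Therefore $\|v-D'x'\|\le\ell\varepsilon$ for some $k$-sparse $x'$.

*Step 3: moving from $y$ to that point.* Choose a unit vector $\omega$ with $y-v^*\in\mathbb R\omega$, and let $w=D''^\top\omega$. Let $I$ index the $\lfloor(\rho-\rho_0)d\rfloor$ entries of $w$ of largest magnitude. Because $n/d\to\infty$, we have $\|w_I\|\to\infty$ in probability.

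Draw $s$ as above and an independent $\nu\sim\mathcal N(0,1/d)$. W.h.p. there is $x''$ supported on $I$ with

$$\|x''\|=s,\qquad\langle w,x''\rangle=\langle y-v^*,\omega\rangle-s\nu.$$

Choose it as a function of $(D',w,s,\nu)$, and take any vector of norm $s$ if there is none. Given $D'$, the matrix $P_\omega^\perp D''$ is independent of $(w,s,\nu)$. So $Z:=\nu\omega-P_\omega^\perp D''x''/s$ has law $\mathcal N(0,I_d/d)$ and is independent of $(D',s)$. W.h.p. $y-D''x''=v^*+sZ$, and Step 2 completes the proof of (ii).

For the last assertion, note that $F(x)\le\rho\lambda d$ forces $\|x\|_0\le\rho d$ and $\|y-Dx\|\le\varepsilon$. The vector in (ii) has $F(x)\le(\rho+\ell^{-2})\lambda d$. ∎

**Lemma 2.** (Residual of Algorithm 1) Fix $\rho\in(0,1)$ and a sufficiently large $c_1=c_1(\rho)$. If $D$ is regular and $|S|\le\rho d$, then $D\,\mathrm{CG}(S)$ is within $e^{-\ell^2}$ of the projection of $y$ onto $\operatorname{range}D_S$. Algorithm 1 uses $O(\ell^5)$ gradient queries, and w.h.p.

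$$\|y-D\hat x\|\le\exp\Big(-(1-o(1))\,\ell\log\frac1{1-\rho}\Big).\tag{7}$$

**Proof of Lemma 2.** Let $p$ be any polynomial of degree at most $i$ with $p(0)=1$. After $i$ iterations, the error in question is at most the maximum of $|p|$ on the spectrum of $D_S^\top D_S$ (Trefethen and Bau, 1997, Lecture 38). Take

$$p(\mu)=\Big(1-\frac\mu{9\ell}\Big)^{r}\prod_{\mu_j<c_0^{-2}}\Big(1-\frac\mu{\mu_j}\Big),$$

where the product is over eigenvalues. By regularity, the maximum is at most $\exp(O(\ell^2)-r/(9c_0^2\ell))$. A choice $r=O(\ell^3)$ proves the first claim, and the query count follows.

Now condition on the groups used before stage $j$. Let $P_j$ project onto $(\operatorname{range}D_{S_j})^\perp$, let $r_j=P_jy$, and let $u$ be the unit vector along $y-Dx^{(j)}$. The selection depends only on inner products with $u$. So the sum of the $q$ selected columns, divided by $\sqrt q$, has the form

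$$w=\xi u+P_u^\perp Z,\qquad Z\sim\mathcal N(0,I_d/d).$$

Here $\sqrt q\,\xi$ is a sum of $q$ independent maxima, each of $\lfloor n/(2d)\rfloor$ variables with law $\mathcal N(0,1/d)$. Thus $\mathbb E\xi=(1+o(1))\sqrt{2q\ell/d}$, which is of order $\ell^{-1/2}$. Apply Lemma A(ii) with $t=d^{-1/4}$ to $\xi$, $\|P_jZ\|$, $\|Z\|$ and $\langle u,Z\rangle$. W.h.p., simultaneously for all stages,

$$\xi^2=(1+o(1))\frac{2q\ell}d,\qquad\|P_jw\|^2\le1-\frac{jq}d+o(1),\qquad\|w\|\le2.$$

Suppose also that $D$ is regular. If some $\|r_j\|<e^{-\ell^2/2}$, then (7) holds, because $\|r_j\|$ is nonincreasing. Otherwise $u$ is within $2e^{-\ell^2/2}$ of $r_j/\|r_j\|$ at every stage. Then

$$\frac{\|r_{j+1}\|^2}{\|r_j\|^2}\le1-\frac{\langle w,r_j\rangle^2}{\|P_jw\|^2\|r_j\|^2}\le1-(1-o(1))\frac{2q\ell}{d-jq}.$$

Since $\sum_{j<K}q/(d-jq)\to\log\frac1{1-\rho}$, this gives (7). ∎

**Theorem 2.** (Upper bounds) Assume (2) and fix $\delta>0$.

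(i) With $O(\ell^5)$ gradient queries and polynomially many arithmetic operations, one can achieve $F(\hat x)\le(1-e^{-\beta}+\delta)\lambda d$ w.h.p.

(ii) Fix $\sigma>0$ and $\tau\in(0,1)$ with $\sigma+\tau>1$. With $\sigma d$ products with $D$ and $\tau d$ products with $D^\top$, one can achieve $F(\hat x)\le(\psi(\tau)+\delta)\lambda d$ w.h.p.

(iii) Almost surely, $d+1$ gradient queries determine $F$, and hence a global minimizer.

**Proof of Theorem 2.** (i) Run Algorithm 1 with $\rho$ slightly above $1-e^{-\beta}$. By (7), $g(\hat x)=o(\varepsilon^2)=o(\lambda d)$.

(ii) For $\tau\le e^{-\beta}$, use (i). Otherwise choose $\tau'<\tau$ with $\tau'>\max\{1-\sigma,e^{-\beta}\}$. Then choose $\gamma>\beta+\log\tau'$ and $\rho'\in(\gamma/(1+\gamma),1)$. Algorithm 2 uses $(1-\tau'+o(1))d$ products with $D$ and $(\tau'+o(1))d$ products with $D^\top$, so it stays within the budget.

By (7), $\|Q^\top y\|\le e^{(\log\tau'+o(1))\ell}$ w.h.p. The matrix $Q$ depends only on the first half of $D$. Given that half, the second half of $Q^\top D$ is i.i.d. Gaussian, and the logarithm of its aspect ratio is $\ell+O(1)$. Apply Theorem 1(ii) to this matrix with exponent $\gamma$. W.h.p. the minimum in Step 4 is $o(\varepsilon)$.

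By the first claim of Lemma 2, $g(\hat x)=o(\lambda d)$. Also $\|\hat x\|_0\le(1-\tau'(1-\rho'))d$. This fraction tends to $\psi(\tau)$ as $\tau'\to\tau$, $\gamma\to\beta+\log\tau$ and $\rho'\to\gamma/(1+\gamma)$.

(iii) Let $S=\{1,\dots,d\}$. The queries $0,e_1,\dots,e_d$ reveal $D^\top y$ and $D^\top D_S$. Since $D_S$ is almost surely invertible, they reveal $D^\top D=D^\top D_S(D_S^\top D_S)^{-1}D_S^\top D$. ∎

## 4 THE LOWER BOUNDS

The proof follows the distance from the final output to the span of the vectors that have been multiplied by $D$ so far. When this distance falls below a given level, the coordinates above that level have essentially been chosen (Lemma 3). The choices that remain must then be numerous enough to account for the accuracy that is still missing (Lemma 5). Applying this at every level gives a differential inequality, whose solution is the greedy value.

The middle step would be a routine union bound for a fresh Gaussian matrix. The difficulty is that the algorithm may already know all but $\delta d$ rows of $D$, in a basis of its own choosing.

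### 4.1 Sparse Vectors Near a Subspace

**Lemma 3.** (Few sets cover the sparse vectors near a subspace) Let $\Lambda\ge\ell$, and let $V\subseteq\mathbb R^n$ be a subspace with $\dim V\le\Lambda d$. There is a family $\mathcal C(V)$ of $e^{O(d)}$ subsets of $\{1,\dots,n\}$, each of size at most $10\Lambda^2d$, such that every $d$-sparse $x$ satisfies

$$\min_{C\in\mathcal C(V)}\|x_{C^c}\|\le8\Lambda\operatorname{dist}(x,V).\tag{8}$$

**Proof of Lemma 3.** We may assume $V\ne\{0\}$. Let the columns of $A$ be an orthonormal basis of $V$, and let $f_i^\top$ be the rows of $A$. Fix $\xi>0$. For a set $Z$ of indices, put

$$\Sigma_Z=\xi I+\sum_{i\in Z}f_if_i^\top,\qquad\mu_i(Z)=f_i^\top\Sigma_Z^{-1}f_i.$$

Then $\sum_{i\in Z}\mu_i(Z)\le\dim V$. For $i\notin Z$ we have $\mu_i(Z\cup\{i\})=\mu_i(Z)/(1+\mu_i(Z))$. Hence $\min\{1,\mu_i(Z)\}\le2\mu_i(Z\cup\{i\})$ for every $i$.

Let $J$ contain each index independently with probability $1/\ell$. Fix $S$ with $|S|\le d$, and let $Z=J\setminus S$. For $i\notin S$, the set $Z\cup\{i\}$ is independent of the event $i\in Z$. Thus $\mathbb E\,\mu_i(Z\cup\{i\})=\ell\,\mathbb E[\mathbf 1_{i\in Z}\,\mu_i(Z)]$, and

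$$\mathbb E\sum_{i=1}^n\min\{1,\mu_i(Z)\}\le d+2\ell\dim V\le3\Lambda^2d.$$

By Markov's inequality, with probability at least $1/3$ we have both $|J\cap S|\le3d/\ell$ and

$$\sum_{i=1}^n\min\{1,\mu_i(Z)\}\le9\Lambda^2d.\tag{9}$$

There are at most $e^{2d\ell}$ sets $S$. By a union bound, some list of $\lceil5d\ell\rceil$ sets $J$ contains a successful one for every $S$. The set $Z$ is determined by $J$ and $J\cap S$, and by (4) the latter has at most $e^{4d}$ possible values. We obtain $e^{O(d)}$ sets $Z$ satisfying (9), such that every $d$-sparse vector vanishes on one of them.

For each such $Z$, let $C_0=\{i:\mu_i(Z)>1\}$. Let $G$ be $A\Sigma_Z^{-1/2}$ with the rows in $C_0$ set to zero. By (9), both $|C_0|$ and $\|G\|_F^2$ are at most $9\Lambda^2d$. By Lemma A(iii), the image of the unit ball under $G$ is covered by $e^{O(d)}$ balls of radius $3\Lambda$. For each center $w$, add to the family the union $C$ of $C_0$ and the indices of the $d$ entries of $w$ of largest magnitude.

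Let $x$ be $d$-sparse with $x_Z=0$. Write $x=Ac+r$ with $r\perp V$, and put $a^2=\|r\|^2+\xi\|x\|^2$. Then

$$c^\top\Sigma_Zc=\xi\|c\|^2+\|r_Z\|^2\le a^2,\qquad x_{C_0^c}=G\Sigma_Z^{1/2}c+r_{C_0^c}.$$

So $\|x_{C_0^c}-aw\|\le4\Lambda a$ for some center $w$. Since $x_{C_0^c}$ is $d$-sparse, the part of $aw$ outside its $d$ largest entries also has norm at most $4\Lambda a$. Hence $\|x_{C^c}\|\le8\Lambda a$.

There are only finitely many families of subsets. One of them therefore occurs along a sequence $\xi\to0$, and it satisfies (8). ∎

We take $\mathcal C(V)$ to be the first valid family in a fixed ordering, so that it depends measurably on $V$.

### 4.2 Completing a Partial Solution

Fix $\rho,\eta\in(0,1)$ and let $k=\lfloor\rho d\rfloor$. Consider a deterministic procedure with a fixed number $T\le de^{o(\ell)}$ of steps, each of which is a product or is idle. Put

$$\Lambda=\ell+T/d,\qquad\text{so that}\qquad\Lambda^{O(d)}=e^{o(d\ell)}.$$

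Let $V_t$ and $U_t$ be the spans of the vectors multiplied by $D$ and by $D^\top$ in the first $t$ steps. We may assume that each query is a unit vector orthogonal to the earlier queries of its kind. Let $\mathcal F_t$ be generated by the first $t$ answers. Note that $V_{t+1}$ is $\mathcal F_t$-measurable. Define

$$W_t=P_{U_t}^\perp DP_{V_t}^\perp,\qquad Y_t=P_{U_t}^\perp DP_{V_t},\qquad\hat D_t=D-W_t.$$

The matrices $Y_t$ and $\hat D_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the matrix $W_t$ has the law of $P_{U_t}^\perp\tilde DP_{V_t}^\perp$, where $\tilde D$ is an independent copy of $D$. This is the usual Gaussian conditioning argument (see, e.g., Bayati and Montanari, 2011). It follows by induction: in suitable bases each query reveals one row or one column of $W_t$, which is independent of the remaining entries.

When $t$ is fixed, we drop it from the notation. Let $L\perp V$ be a subspace of bounded dimension that is fixed given $\mathcal F_t$. Apply Lemma A(i) on each of the at most $e^{d\ell}$ spaces $L+P_V^\perp\mathbb R^S$ with $|S|=k$. With conditional probability at least $1-e^{-d\ell}$,

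$$\|W(w+v)\|\le\Lambda\operatorname{dist}(w+v,V)\quad\text{for all $k$-sparse $w$ and all }v\in L.\tag{10}$$

We work on a grid. Let $h=\varepsilon/\sqrt d$ and $R=e^{(c_0+1)\ell}$, and put

$$\mathcal X=\{x\in h\mathbb Z^n:\ \|x\|_0\le k,\ \|x\|\le R\}.$$

A volume bound on each support gives $|\mathcal X|\le e^{c_2d\ell}$ for a constant $c_2$. A *solution* is a point $x\in\mathcal X$ with $\|Dx-y\|\le2\Lambda\varepsilon$.

Put $\kappa_t(x)=\sum_{i\in\operatorname{supp}(x)}\|P_{V_t}e_i\|^2$. This measures how many of the columns used by $x$ have been read. Call $x$ *exposed at time $t$* if

$$\dim U_t+\min\{\operatorname{rank}Y_t,\ \kappa_t(x)\}\le(1-\eta)d.\tag{11}$$

Informally, (11) leaves about $\eta d$ directions in which the unknown vector $W_tx$ cannot be cancelled by known columns. Algorithm 2 works by violating it. The next lemma says that an exposed solution cannot be predicted much more accurately than its distance to $V$.

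**Lemma 4.** (Exposed solutions avoid a fixed small extension of $V$) Fix an integer $m$. Let $a\ge\varepsilon e^{\eta\ell}$ and $b=ae^{-\eta\ell/2}$. Condition on $\mathcal F_t$, and fix $L\perp V$ with $\dim L\le m$. With conditional probability at most $\delta_0:=e^{-\eta^2d\ell/5}$, the matrix $D$ is regular and some exposed solution $x$ satisfies

$$\operatorname{dist}(x,V)\ge a,\qquad\operatorname{dist}(x,V+L)\le b.$$

**Proof of Lemma 4.** Suppose that $D$ is regular, that (10) holds, and that $x$ is such a solution. Put $v=P_Lx$. Then $\|v\|\ge a/2$, and (10) gives $\|Wx-Wv\|\le\Lambda b$. Since $P_U^\perp D=Y+W$ and $\varepsilon\le b$,

$$\|Wv+Yx-P_U^\perp y\|\le3\Lambda b.\tag{12}$$

We construct a family of $\Lambda^{O(d)}$ subspaces $E\subseteq U^\perp$, depending only on $\mathcal F_t$ and $L$. Each has codimension at least $\eta d/2$ in $U^\perp$, and one of them satisfies

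$$\operatorname{dist}(Wv,E)\le\Lambda^3b.\tag{13}$$

If $\dim U+\operatorname{rank}Y\le(1-\eta)d$, the single space $E=\operatorname{range}Y+\mathbb RP_U^\perp y$ suffices.

Otherwise (11) gives $\kappa_t(x)\le\dim U^\perp-\eta d$. For a set $B$ of indices, consider the principal submatrix of $P_{V+L}$ indexed by $B$. Let $L_B\subseteq\mathbb R^B$ be spanned by its eigenvectors with eigenvalue at least $1-\eta/4$. Put $E_B=YL_B+\mathbb RP_U^\perp y$. The family consists of those $E_B$ that have the required codimension, where $B$ ranges over subsets of size at most $k$ of members of $\mathcal C(V+L)$. There are $\Lambda^{O(d)}$ such sets $B$.

By Lemma 3, one of these sets satisfies $B\subseteq\operatorname{supp}(x)$ and $\|x-x_B\|\le8\Lambda b$. The trace of its principal submatrix is at most $\kappa_t(x)+m$. Hence $\dim L_B\le\kappa_t(x)+m+\eta d/4$, and $E_B$ belongs to the family. Moreover,

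$$\tfrac\eta4\operatorname{dist}(x_B,L_B)^2\le\operatorname{dist}(x_B,V+L)^2\le(9\Lambda b)^2.$$

So some $x'\in L_B$ has $\|x-x'\|=O(\Lambda b)$. The vector $x-x'$ is $k$-sparse. Regularity and (10) therefore give $\|Y(x-x')\|\le2\Lambda\|x-x'\|$. Together with (12), this proves (13).

Now divide (13) by $\|v\|$, and replace $v/\|v\|$ by the nearest point $v'$ of a fixed $e^{-\eta\ell/2}$-net of the unit sphere of $L$. The net has at most $e^d$ points. By (10),

$$\operatorname{dist}(Wv',E)\le3\Lambda^3e^{-\eta\ell/2}.$$

For fixed $v'$, the vector $Wv'$ has law $\mathcal N(0,P_U^\perp/d)$. By (5) and a union bound over $v'$ and $E$, the last event has probability at most $\Lambda^{O(d)}e^{-\eta^2d\ell/4}$. Adding the failure probability of (10) proves the lemma. ∎

For $x\in\mathcal X$, $B\subseteq\operatorname{supp}(x)$ and $a\ge\varepsilon$, define

$$\operatorname{cost}(x;B,a)=(\|x\|_0-|B|)\,\ell+\sum_{i\in\operatorname{supp}(x)}\log\frac{\min\{\sqrt d\,|x_i|,\ a\}}\varepsilon.$$

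Every term is nonnegative. The cost is roughly the information needed to describe $x$ to someone who knows $B$ and knows $x$ to accuracy $a$.

**Lemma 5.** (No cheap completion) Fix a time $t$, a number $a\in[\varepsilon,R]$, and an $\mathcal F_t$-measurable set $B$ with $|B|\le k$. Call a solution $x$ a *cheap completion* if it is exposed at time $t$ and satisfies

$$a\le\operatorname{dist}(x,V_t)\le2a,\qquad B\subseteq\operatorname{supp}(x),\qquad\|x_{B^c}\|\le16\Lambda a,\tag{14}$$

$$\operatorname{cost}(x;B,a)\le d\log(a/\varepsilon)-\eta d\ell.\tag{15}$$

The probability that $D$ is regular and a cheap completion exists is at most $e^{-\eta^2d\ell/6}$.

**Proof of Lemma 5.** Since the cost is nonnegative, we may assume $a\ge\varepsilon e^{\eta\ell}$. Put $b=ae^{-\eta\ell/2}$.

*Step 1: localization.* Let $\mathcal R$ be the event that $D$ is regular and (10) holds for $L=\{0\}$. Let $\mathcal K$ be the set of $x\in\mathcal X$ that satisfy (14) and $\|\hat Dx-y\|\le4\Lambda a$. This set is $\mathcal F_t$-measurable.

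On $\mathcal R$, every cheap completion lies in $\mathcal K$, and every $x\in\mathcal K$ has $\|Dx_B-y\|\le22\Lambda^2a$. At most $c_0\ell$ singular values of $D_B$ are below $1/c_0$. Project $x_B$ onto the corresponding right singular vectors. These projections are covered by at most $(3R/a)^{c_0\ell}\le e^d$ balls of radius $a$. If $x,x'\in\mathcal K$ project into the same ball, then

$$\|x-x'\|\le2a+44c_0\Lambda^2a+32\Lambda a\le\Lambda^3a.$$

Choose, by a fixed rule, a maximal subset $\{z_1,z_2,\dots\}$ of $\mathcal K$ with pairwise distances greater than $\Lambda^3a$. It is $\mathcal F_t$-measurable, and on $\mathcal R$ it has at most $e^d$ points.

Fix $j\le e^d$ and put $z=z_j$, with $z=0$ if $z_j$ is undefined. Let $\mathcal A$ be the event that $\mathcal R$ holds and some cheap completion is within $\Lambda^3a$ of $z$. It suffices to show

$$\Pr[\mathcal A]\le\delta_0+e^{-\eta d\ell/4},\tag{16}$$

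because we can then sum over $j$ and add the failure probability of (10).

*Step 2: counting.* For deterministic $B$ and $z$, let $\mathcal X(B,z)$ be the set of $x\in\mathcal X$ that satisfy $B\subseteq\operatorname{supp}(x)$, $\|x-z\|\le\Lambda^3a$ and (15). We claim that

$$|\mathcal X(B,z)|\le\Lambda^{O(d)}(a/\varepsilon)^de^{-\eta d\ell}.\tag{17}$$

By (15), it suffices to bound the sum of $e^{-\operatorname{cost}}$ over this set by $\Lambda^{O(d)}$. The choice of the support contributes

$$\sum_{S\supseteq B}e^{-|S\setminus B|\ell}\le(1+d/n)^n\le e^d.$$

Fix the support $S$, and write $A=a/\varepsilon$ and $x_i=hp_i$. The distance constraint gives $\sum_{i\in S}(p_i-z_i/h)^2\le d(\Lambda^3A)^2$. So the values contribute at most

$$e^d\prod_{i\in S}\ \sum_{p\in\mathbb Z\setminus\{0\}}\frac{\exp\big(-(p-z_i/h)^2/(\Lambda^3A)^2\big)}{\min\{|p|,A\}}.$$

Each factor is at most $2+2\log A+(1+\sqrt\pi\Lambda^3A)/A$. This is at most $\Lambda^4$, because $\log A=O(\ell)$. This proves (17).

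*Step 3: resampling the unknown block.* Let $m=\lceil8(c_2+1)/\eta\rceil$. Given $\mathcal F_t$, draw independent matrices $D^1,\dots,D^m$ from the conditional law of $D$. Call $x^1,\dots,x^m$ *separated at time $s$* if

$$\operatorname{dist}\big(x^i,\ V_s+\operatorname{span}\{x^1,\dots,x^{i-1}\}\big)\ge b\qquad\text{for all }i.$$

Let $\mathcal A_m$ be the event that some $x^1,\dots,x^m\in\mathcal X(B,z)$ are separated at time $t$, with each $x^i$ a solution for $D^i$.

Put $p_{\mathcal A}=\Pr[\mathcal A\mid\mathcal F_t]$, and choose the vectors one at a time. Given the first $i-1$ matrices and vectors, apply Lemma 4 to $D^i$ with $L=P_V^\perp\operatorname{span}\{x^1,\dots,x^{i-1}\}$. A suitable $x^i$ exists with conditional probability at least $p_{\mathcal A}-\delta_0$. Therefore

$$\Pr[\mathcal A_m]\ge\mathbb E\big[(p_{\mathcal A}-\delta_0)_+^m\big].\tag{18}$$

*Step 4: the probability of a fixed tuple.* Let $r=2\Lambda\varepsilon$, and fix deterministic vectors $x^1,\dots,x^m$. We show that

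$$\Pr\big[\text{separated at time $t$, and }\|D^ix^i-y\|\le r\text{ for all }i\big]\le(\sqrt e\,r/b)^{md}.\tag{19}$$

For $s\le t$ define

$$M_s=\mathbf 1\{\text{separated at time }s\}\,\Big(\frac br\Big)^{m\dim U_s}\exp\Big(-\frac d{2r^2}\sum_{i=1}^m\|P_{U_s}(Dx^i-y)\|^2\Big).$$

This is a supermartingale with $M_0\le1$. Indeed, a product with $D$ can only decrease the indicator. Suppose instead that step $s$ queries $D^\top u$ and that the tuple is separated at time $s-1$. Given $\mathcal F_{s-1}$, the vector $(\langle u,Dx^i-y\rangle)_{i\le m}$ is Gaussian. Its covariance is $1/d$ times the Gram matrix of the vectors $P_{V_{s-1}}^\perp x^i$. By separation, its determinant is at least $(b^2/d)^m$, so its density is at most $(d/(2\pi b^2))^{m/2}$. The new exponential factor therefore has conditional mean at most $(r/b)^m$, as required.

All copies satisfy $P_UD^i=P_UD$. Given $\mathcal F_t$, the vectors $P_U^\perp(D^ix^i-y)$ are independent isotropic Gaussians in $U^\perp$. When the tuple is separated, their variances per coordinate are at least $b^2/d$. Combining (5) with $\mathbb EM_t\le1$ gives

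$$\mathbb E\Big[\mathbf 1\{\text{separated at time }t\}\exp\Big(-\frac d{2r^2}\sum_{i=1}^m\|D^ix^i-y\|^2\Big)\Big]\le(r/b)^{md}.$$

Markov's inequality proves (19).

*Step 5: the union bound.* The random pair $(B,z)$ has at most $e^{(c_2+1)d\ell}$ possible values, and it is the same for all $m$ copies. By (17) and (19),

$$\Pr[\mathcal A_m]\le e^{(c_2+1)d\ell}\big(\Lambda^{O(d)}e^{-\eta d\ell/2}\big)^m\le e^{-m\eta d\ell/4}.$$

By (18) and Jensen's inequality, $\mathbb E(p_{\mathcal A}-\delta_0)_+\le e^{-\eta d\ell/4}$. This proves (16). ∎

### 4.3 Query Lower Bounds

**Theorem 3.** (Lower bounds for arbitrary algorithms) Assume (2), and fix $\delta,\tau\in(0,1)$. Consider one of the following budgets.

(a) At most $(1-\delta)d$ gradient queries. Put $\rho^*=1-e^{-\beta}$.

(b) At most $(1-\delta)d$ products with $D$ and $D^\top$ in total. Put $\rho^*=1-e^{-\beta}$.

(c) At most $\tau d$ products with $D^\top$ and at most $de^{o(\ell)}$ products with $D$. Put $\rho^*=\psi(\tau)$.

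There is $c>0$ such that, for all large $d$, the output $\hat x$ of every randomized algorithm within the budget satisfies

$$\Pr\big[\|\hat x\|_0\le(\rho^*-\delta)d\ \text{ and }\ \|y-D\hat x\|\le\varepsilon\big]\le e^{-cd\ell}.\tag{20}$$

In particular, $\Pr[F(\hat x)\le(\rho^*-\delta)\lambda d]\le e^{-cd\ell}$.

**Proof of Theorem 3.** By conditioning on its random seed, we may assume that the algorithm is deterministic. By decreasing $\delta$, we may assume that $\rho:=\rho^*-\delta>0$. Fix $0<\eta<\min\{\delta/6,\beta,1-\tau\}$, and use the notation of Section 4.2.

Round each entry of $\hat x$ toward zero to obtain $x\in h\mathbb Z^n$. Append a last step that queries $Dx$, so that $x\in V_T$.

In case (a), simulate the algorithm by products. First query $D^\top y$. Then answer a gradient query at $v$ by querying $Dv$ and $D^\top(Dv)$. After each such pair we have $DV_t\subseteq U_t$. Hence $\operatorname{rank}Y_t\le1$ and $\dim U_t\le(1-\delta)d+1$ at all times. In case (b), $\operatorname{rank}Y_t\le\dim V_t$. So in both cases every vector is exposed at every time.

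*Step 1: a good event.* Let $H_t=\{i:\|P_{V_t}e_i\|^2\ge\eta\}$, which has at most $\Lambda d/\eta$ elements. Let $\mathcal B_t$ consist of the subsets of size at most $k$ of the sets $C\cup H_{t+1}$, for $C\in\mathcal C(V_{t+1})$. This family is $\mathcal F_t$-measurable and has $\Lambda^{O(d)}$ members, which we list in a fixed order.

Apply Lemma 5 to every $t<T$, every $a=2^j\varepsilon\in[\varepsilon,R]$, and every position in the list $\mathcal B_t$. Outside an event of probability $e^{-\eta^2d\ell/7}$, the matrix $D$ is regular and none of these choices has a cheap completion.

We show that the event in (20) cannot then occur. Suppose that it does. Regularity gives $\|x\|\le\|\hat x\|\le R$ and $\|Dx-y\|\le2\Lambda\varepsilon$, so $x$ is a solution. It also gives $\|x\|\ge1/(2\Lambda)\ge e^{-\eta\ell}$.

*Step 2: constraints on the sizes of the entries.* For $\theta\in[0,\beta]$, define

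$$\zeta(\theta)=1-\frac1d\big|\{i:\sqrt d\,|x_i|\ge e^{-\theta\ell}\}\big|,\qquad\Phi(\theta)=\zeta(\beta)+\int_\theta^\beta\zeta(s)\,ds.$$

The function $\zeta$ is nonincreasing, and $\zeta(\beta)=1-\|x\|_0/d\ge1-\rho$. Therefore

$$\Phi(\theta)\ge(1-\rho)(1+\beta-\theta).\tag{21}$$

Suppose that $x$ is exposed at a time $t<T$ and that $\operatorname{dist}(x,V_t)\ge e^{-\theta\ell}$. Choose $a=2^j\varepsilon$ with $a\le\operatorname{dist}(x,V_t)<2a$. Choose $C\in\mathcal C(V_{t+1})$ with $\|x_{C^c}\|\le8\Lambda\operatorname{dist}(x,V_{t+1})$. Put $B=\operatorname{supp}(x)\cap(C\cup H_{t+1})$.

Then $B\in\mathcal B_t$ and (14) holds, so (15) must fail. That is,

$$(\|x\|_0-|B|)\,\ell>\int_\varepsilon^a\Big(d-\big|\{i:\sqrt d\,|x_i|\ge r\}\big|\Big)\frac{dr}r-\eta d\ell.$$

The expression in parentheses lies in $[0,d]$, and $a>e^{-\theta\ell}/2$. So the integral is at least $d\ell\int_\theta^\beta\zeta-d\log2$. It follows that

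$$\Phi(\theta)\le1-|B|/d+2\eta.$$

We bound $|B|$ from below in two ways. First, $\kappa_{t+1}(x)\le|\operatorname{supp}(x)\cap H_{t+1}|+\eta d$. Hence

$$\Phi(\theta)\le1-\kappa_{t+1}(x)/d+3\eta.\tag{22}$$

Second, suppose also that $\theta\ge\eta$ and $\operatorname{dist}(x,V_{t+1})<e^{-\theta\ell}$. Then at most $64\Lambda^2e^{-2\eta\ell}d\le\eta d$ indices with $\sqrt d\,|x_i|\ge e^{-(\theta-\eta)\ell}$ lie outside $C$. Hence

$$\Phi(\theta)\le\zeta(\theta-\eta)+3\eta.\tag{23}$$

*Step 3: the differential inequality.* For $\theta\in[\eta,\beta]$, let $t(\theta)$ be the last time with $\operatorname{dist}(x,V_t)\ge e^{-\theta\ell}$. It exists and is less than $T$. Inequality (23) holds whenever $x$ is exposed at time $t(\theta)$.

Suppose this is so for all $\theta\in[\eta,\theta^*)$, where $\eta<\theta^*\le\beta$. Since $\Phi$ is 1-Lipschitz, (23) gives $\Phi(s)-4\eta\le\zeta(s)$ for $s\in[0,\theta^*-\eta)$. In particular, $\Phi(0)-4\eta\le1$. Since $\Phi'=-\zeta$ almost everywhere, $e^s(\Phi(s)-4\eta)$ is nonincreasing on that interval. Therefore

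$$\Phi(\theta^*)\le\Phi(\theta^*-\eta)\le e^{\eta-\theta^*}+4\eta\le e^{-\theta^*}+6\eta.\tag{24}$$

In cases (a) and (b), take $\theta^*=\beta$. Then (21) and (24) give $1-\rho\le e^{-\beta}+6\eta$. This contradicts $\rho=\rho^*-\delta$.

*Step 4: case (c).* Let $t^*$ be the last time before $T$ with $\kappa_t(x)\le(1-\tau-\eta)d$. Since $\kappa_t(x)$ is nondecreasing in $t$, the vector $x$ is exposed at all times $t\le t^*$. If $t(\beta)\le t^*$, Step 3 again gives $1-\rho\le e^{-\beta}+6\eta$. This is a contradiction, because $\psi(\tau)\le1-e^{-\beta}$.

Otherwise $t^*<t(\beta)<T$, so $\kappa_{t^*+1}(x)>(1-\tau-\eta)d$. Let $\theta^*$ be the smallest $\theta\in[\eta,\beta]$ with $\operatorname{dist}(x,V_{t^*})\ge e^{-\theta\ell}$. Inequality (22) at time $t^*$ gives $\Phi(\theta^*)\le\tau+4\eta$.

We also have $\Phi(\theta^*)\le e^{-\theta^*}+6\eta$. If $\theta^*>\eta$, this is (24), because $t(\theta)<t^*$ for $\theta<\theta^*$. If $\theta^*=\eta$, it follows from $\tau+4\eta\le e^{-\eta}+6\eta$. By (21),

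$$1-\rho\le\max_{0\le\theta\le\beta}\frac{\min\{\tau,e^{-\theta}\}}{1+\beta-\theta}+6\eta.$$

On $[0,\beta]$, the function $\tau/(1+\beta-\theta)$ increases and the function $e^{-\theta}/(1+\beta-\theta)$ decreases. So the maximum is attained at $\theta=\min\{\beta,\log(1/\tau)\}$, and it is at most $1-\psi(\tau)$. Thus $\rho\ge\psi(\tau)-6\eta$, a contradiction. This proves (20) with $c=\eta^2/7$. ∎

**Remark 1.** The bound (20) is uniform over algorithms. By a union bound, it remains valid, with a smaller $c$, if the algorithm also receives $o(d\ell)$ bits of advice that depend arbitrarily on $D$. Parameters tuned on the instance and stored in that many bits therefore do not help.

**Corollary 1.** (Support-shrinking methods with unlimited iterations) Assume (2) and fix $\delta>0$. Let $x^{(0)}$ be computed with at most $e^{-\beta}d$ gradient queries, and suppose that $\|x^{(0)}\|_0\le de^{o(\ell)}$. With probability at least $1-e^{-\Omega(d\ell)}$, every $x$ with $\operatorname{supp}(x)\subseteq\operatorname{supp}(x^{(0)})$ satisfies

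$$F(x)>(1-e^{-\beta}-\delta)\lambda d.$$

**Proof of Corollary 1.** After computing $x^{(0)}$, read the columns in its support and minimize $F$ over that support by exhaustive search. This algorithm falls under Theorem 3(c) with $\tau=e^{-\beta}$. ∎

The corollary covers every iterate and every limit point of the algorithms of Yang and Yu (2019), whenever they start from such a point and their supports shrink. The bound is attained, up to an arbitrarily small constant, by any monotone method started from the output of Algorithm 1.

## 5 CONCLUSION

In the Gaussian regime (2), polylogarithmically many gradient queries already give the best leading-order value available from $(1-\delta)d$ queries. Separate products with $D$ and $D^\top$ improve on this value when their total exceeds $d$ and the number of products with $D^\top$ exceeds $e^{-\beta}d$, each by a fixed fraction of $d$. The improvement is then given by (3).

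We have not determined the value for budgets of $d-o(d)$ gradient queries, or on the line $\sigma+\tau=1$. Our results also leave open whether a polynomial-time algorithm that reads all of $D$ can beat the greedy value.
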